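# Inexact solves on coarser meshes: low-rank ADI with linear complexity for elliptic Sylvester equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Sylvester equations with a right-hand side of rank $r$ whose coefficients, of orders $n$ and $m$, are Galerkin matrices of two coercive second-order operators. We assume nested quasi-uniform meshes of comparable width and full elliptic regularity, but no symmetry. Relaxed inner tolerances are used to move the later steps of the low-rank ADI iteration to coarser meshes, where the new columns of the factors are also stored. In three space dimensions, and for every right-hand side, we reach discretization accuracy in the spectral and energy norms in $O(r(n+m))$ operations, with no logarithmic factor. The main tool is an ADI step that splits the residual into frequency bands. In two dimensions the same bound holds under a mild decay condition on the right-hand side. For the Laplacian we show that, in our storage format, this condition cannot be omitted, and that conventional low-rank factors of the same accuracy can require order $n\log^2 n$ entries.

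## 1 Introduction

This paper concerns the cost of solving

$$\mathbf A\mathbf X\mathbf C+\mathbf M\mathbf X\mathbf B^T=\mathbf f\mathbf g^T. \tag{1}$$

Here $\mathbf A,\mathbf M\in\mathbb R^{n\times n}$ are the stiffness and mass matrices of an elliptic operator, $\mathbf B,\mathbf C\in\mathbb R^{m\times m}$ are those of a second one, and $\mathbf f,\mathbf g$ have $r\ll n,m$ columns. Gramians of parabolic control systems and elliptic problems on product domains lead to such equations; see the surveys [20, 21].

The low-rank alternating direction implicit (ADI) iteration [4, 5] adds $r$ columns to each factor of $\mathbf X$ per step, at the price of one pair of shifted linear systems. Kürschner and Freitag [17] showed for Lyapunov equations that these systems may be solved less and less accurately. Kürschner [16] derived two coupled tolerances for Sylvester equations and reported savings of 18 to 44 percent in computing time. We ask how much relaxation can save in principle.

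On a fixed mesh there is a barrier. Discretization accuracy can require rank of order $\log^2n$ (Theorem 9), so merely writing down the factors costs order $n\log^2n$. This applies to every method that returns conventional factors, including rational Krylov methods, low-rank multigrid [10] and the factored sign iteration in hierarchical matrix arithmetic [3].

We pass this barrier by treating the restriction to a coarser mesh as one more inexact solve. Let $h$ be the mesh width. Under the standard multigrid assumptions (A1)–(A4) below, and in exact arithmetic, we prove the following.

- In three dimensions, for **every** right-hand side, spectral-norm error $O(h^2)$ and energy error $O(h)$, relative to the norms of the data, are reached in $O(r(n+m))$ operations (Theorem 8). Up to a constant, this is the cost of reading the input.
- In each dimension $d\ge2$, ordinary ADI steps achieve linear cost if the data decay geometrically across the mesh levels (Theorem 6). Piecewise smooth, surface and point loads qualify.
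- For arbitrary data and the Schatten $p$-norm, $2\le p\le\infty$, our storage format admits linear complexity exactly when $d(1-1/p)>2$ (Theorems 8 and 9).

These results concern the error at discretization accuracy. They do not give a small Euclidean residual on the finest mesh.

Several ideas have precedents. Opmeer, Reis and Wollner [19] proved convergence of an operator ADI iteration with inexact finite element solves. Griebel and Harbrecht [11] approximate less important singular vectors on coarser meshes. Bachmayr and Dahmen [1] adapt ranks and discretizations together, with complexity bounds that contain logarithmic factors. Sparse grids can avoid such factors under mixed regularity [6, 12], which we do not assume. Townsend and Wilber [22] run ADI separately on rank-one parts of a right-hand side. Our half step is the Douglas–Rachford step [9], and cutting a spectrum into pieces of equal mass recalls the proof of the Weyl–von Neumann theorem [15, §X.2]. We know of no earlier linear complexity bound for (1) with the data considered here.

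Section 2 sets up the multilevel iteration and bounds its error. Section 3 chooses tolerances, shifts and levels. Section 4 proves the lower bounds, and Section 5 concludes.

### 1.1 Notation

We write $\|\cdot\|$ for a Hilbert space norm and the induced operator norm. The Schatten norms are $\|\cdot\|_p$, so $p=2$ gives the Frobenius norm and $p=\infty$ the spectral norm. The operator $zy^*$ maps $v$ to $(v,y)z$. Generic constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the constants in (A1)–(A4) and on the fixed parameters $d,p,\sigma$. The algorithms may use these constants.

We use the theorem of Crouzeix and Palencia [7]: if $\phi$ is analytic near the field of values $\mathcal W(A)$, then $\|\phi(A)\|\le(1+\sqrt2)\max_{\mathcal W(A)}|\phi|$.

## 2 The inexact low-rank ADI iteration on a mesh hierarchy

### 2.1 Setting and basic properties

Let $V_0\subset\dots\subset V_L$ be finite-dimensional real inner product spaces, let $L\ge2$ and $h=2^{-L}$, and let $a$ be a bilinear form on $V_L$. Denote the orthogonal projection onto $V_\ell$ by $Q_\ell$, and define $A_\ell$ on $V_\ell$ by $(A_\ell v,x)=a(v,x)$. Put

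$$T_\ell=A_\ell^{-1}Q_\ell,\qquad \Delta_\ell=Q_\ell-Q_{\ell-1},\qquad Q_{-1}=T_{-1}=0 .$$

A second hierarchy $V'_0\subset\dots\subset V'_L$ has operators $B_\ell,Q'_\ell,T'_\ell,\Delta'_\ell$. Both hierarchies satisfy the following assumptions, with constants independent of $L$.

- **(A1)** $|v|_a^2:=a(v,v)\ge c\|v\|^2$ and $|a(v,x)|\le C|v|_a|x|_a$.
- **(A2)** $|v|_a\le C2^\ell\|v\|$ for $v\in V_\ell$.
- **(A3)** $\|T_L-T_\ell\|\le C4^{-\ell}$.
- **(A4)** For some $d\ge2$, we have $\dim V_\ell\le C2^{d\ell}$ and $n+m\asymp2^{dL}$, where $n=\dim V_L$ and $m=\dim V'_L$. Each $V_\ell$ has a basis whose mass matrix has spectrum in $[c,C]$. The stiffness, mass and prolongation matrices of level $\ell$, and their transposes, can be applied in $O(2^{d\ell})$ operations.

These hold for Lagrange elements on uniformly refined meshes, with the $L^2$ inner product and scaled nodal bases, if the operator is coercive and both it and its adjoint are $H^2$-regular. Then (A3) is the Aubin–Nitsche estimate, and $d$ is the larger of the two space dimensions.

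The assumptions give a fixed $\vartheta<\pi/2$ such that

$$\|T_\ell-T_i\|\lesssim4^{-i}\quad(-1\le i\le\ell),\qquad \mathcal W(A_\ell)\subset\{\zeta:\ |\arg\zeta|\le\vartheta,\ c\le|\zeta|\le C4^\ell\}. \tag{2}$$

We take $r=1$ until Section 3.4. Equation (1) is the coordinate form of

$$A_LX+XB_L^*=fg^*,\qquad X:V'_L\to V_L,$$

where $\mathbf f,\mathbf g$ are the load vectors of $f,g$. By (A4), the norms of $f$, $g$ and $X$ are uniformly equivalent to those of their coordinate arrays. The energy norm is given by $\|X\|_E^2=\operatorname{tr}(X^*A_LX)+\operatorname{tr}(XB_LX^*)$. By (A2),

$$\|X\|_E\lesssim2^\ell\|X\|_2\qquad\text{if }X=Q_\ell XQ'_\ell. \tag{3}$$

On a fixed level $\ell$, and for $s>0$, set

$$P_s=s(A_\ell+s)^{-1},\qquad H_s=A_\ell(A_\ell+s)^{-1},\qquad \mathcal C_s=(A_\ell-s)(A_\ell+s)^{-1}.$$

A *filter* is any product of such operators. Statements about filters apply equally to $B_\ell$.

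**Lemma 1.** *Let $0\le i,k\le\ell$.*

*(a) Filters are contractions, $\|P_s\Delta_i\|\lesssim s4^{-i}$, and $\|H_s\Delta_i\|+\|\Delta_iH_s\|\lesssim2^is^{-1/2}$.*

*(b) Every filter $\Phi$ satisfies $\|\Delta_k\Phi\Delta_i\|\lesssim2^{-|i-k|}$.*

*(c) There is an integer $c_0$ with the following property. For an integer $u\ge1$, let $D(i,u)$ list the shifts $4^k$ with $0\le k\le\ell$ and $|k-i|\le2u$, each $c_0u$ times. If a filter $\Phi$ contains the factors $\mathcal C_s$, $s\in D(i,u)$, then $\|\Phi\Delta_i\|\lesssim2^{-u}$.*

*Proof.* (a) Contractivity follows from $\|(A_\ell\pm s)v\|^2=\|A_\ell v\|^2\pm2s|v|_a^2+s^2\|v\|^2$. Since $T_{i-1}\Delta_i=\Delta_iT_{i-1}=0$, (2) gives

$$\|T_\ell\Delta_i\|+\|\Delta_iT_\ell\|\lesssim4^{-i}. \tag{4}$$

The bound for $P_s=sH_sT_\ell$ follows. For $v\in V_i$ and $x\in V_\ell$ put $y=(A_\ell^*+s)^{-1}x$. Then $|y|_a^2\le(x,y)\le\|x\|^2/s$, and therefore

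$$|(H_sv,x)|=|a(v,y)|\lesssim2^is^{-1/2}\|v\|\|x\|.$$

The same argument applies to $H_s^*$.

(b) For $k\ge i$ take $s=4^k$ and write $\Phi=(I+sT_\ell)\Phi H_s$. Then use (4) and (a). For $k<i$ take $s=4^i$ and reverse the factors.

(c) With $s_\pm=4^{i\pm u}$ we have $I=P_{s_-}+H_{s_+}+\chi(A_\ell)$, where

$$\chi(\zeta)=\frac{(s_+-s_-)\zeta}{(\zeta+s_+)(\zeta+s_-)},\qquad |\chi(\zeta)|\le\min\Big(1,\frac{|\zeta|}{s_-},\frac{s_+}{|\zeta|}\Big)\quad(\operatorname{Re}\zeta>0).$$

By (a), the first two terms contribute $O(2^{-u})$ to $\|\Phi\Delta_i\|$. Let $\zeta\in\mathcal W(A_\ell)$. If $|\zeta|\notin[4^{i-2u},4^{i+2u}]$, then $|\chi(\zeta)|\le4^{-u}$. Otherwise (2) provides a listed shift $s\asymp|\zeta|$, and $|(\zeta-s)/(\zeta+s)|$ is bounded away from $1$. All other factors have modulus at most $1$. For large $c_0$ we get $|\Phi\chi|\le4^{-u}$ on $\mathcal W(A_\ell)$, and [7] finishes the proof. ∎

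### 2.2 Full steps, half steps and restriction

The iteration maintains a family $\mathcal P$ of pairs $(w,t)\in V_\ell\times V'_\ell$, which represents the residual $R(\mathcal P)=\sum wt^*$. A step selects a pair and a shift $s\in[1,4^\ell]$. It computes $z,y$ with inner residuals

$$r^A=w-(A_\ell+s)z,\qquad r^B=t-(B_\ell+s)y,$$

and adds $\gamma zy^*$ to the approximation. Expanding the products gives

$$wt^*-\gamma\big(A_\ell zy^*+zy^*B_\ell^*\big)=(w-\gamma z)(t-\gamma y)^*+\gamma(2s-\gamma)zy^*+\gamma\big(r^Ay^*+z(r^B)^*\big). \tag{5}$$

We use two values of $\gamma$.

- A **full step** has $\gamma=2s$ and replaces the pair by $(w-2sz,\,t-2sy)$. This is the usual ADI step. With exact solves it maps $w$ to $\mathcal C_sw$.
- A **half step** has $\gamma=s$. It replaces the pair by $(w-sz,\,t-sy)$ and *emits* the additional pair $(sz,\,sy)$. With exact solves it splits $w$ into $H_sw$ and $P_sw$.

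In both cases the last term of (5) is the only one not recorded in $\mathcal P$. It is the residual gap of [16].

**Algorithm 1 (multilevel inexact low-rank ADI).** Choose levels $L=\ell_0>\dots>\ell_{j_{\max}}\ge0>\ell_{j_{\max}+1}$. Start with $\tilde X=0$ and $\mathcal P=\{(f,g)\}$. For $j=0,\dots,j_{\max}$:

1. Perform full and half steps on level $\ell_j$, storing their vectors $z,y$ on that level. Denote the resulting $R(\mathcal P)$ by $R_j$.
2. If $j<j_{\max}$, replace each pair by $(Q_{\ell_{j+1}}w,\,Q'_{\ell_{j+1}}t)$.

The output is $\tilde X=\sum\gamma zy^*$.

### 2.3 The error of the multilevel iteration

Let $Y=\mathcal S_{i,k}(R)$ solve $A_iY+YB_k^*=Q_iRQ'_k$ with $Y=Q_iYQ'_k$. Write $\mathcal S_\ell=\mathcal S_{\ell,\ell}$, and put $\mathcal S_\ell=0$ for $\ell<0$.

**Lemma 2.** *For $2\le p<\infty$,*

$$\|A_i\mathcal S_{i,k}(R)\|_p+\|\mathcal S_{i,k}(R)B_k^*\|_p\lesssim\|R\|_p, \tag{6}$$

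$$\|\mathcal S_\ell(R)-\mathcal S_i(R)\|_p\lesssim4^{-i}\|R\|_p\qquad(i\le\ell). \tag{7}$$

*Proof.* We use the following form of the Dore–Venni theorem [8]. Let $\mathcal A,\mathcal B$ be closed, densely defined operators on a UMD space, with commuting resolvents and

$$\|(\mathcal A+s)^{-1}\|,\ \|(\mathcal B+s)^{-1}\|\le \frac{C}{1+s}\qquad(s\ge0).$$

Suppose their imaginary powers form strongly continuous groups bounded by $Ce^{\vartheta|\tau|}$, $\tau\in\mathbb R$, with $\vartheta<\pi/2$. Then $\mathcal A+\mathcal B$ is closed and invertible, so $\mathcal A(\mathcal A+\mathcal B)^{-1}$ and $\mathcal B(\mathcal A+\mathcal B)^{-1}$ are bounded.

The Schatten class $S_p$ is UMD [14]. By (A1), (2) and [7], left multiplication by $A_i$ and right multiplication by $B_k^*$ satisfy the hypotheses with uniform constants. So does any countable $\ell^p$-direct sum of such instances, which acts on a closed subspace of $S_p$. This proves (6) with a uniform constant.

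For $i<0$, (7) follows from (6) and (A1). For $i\ge0$ we change one level at a time. Let $Y=\mathcal S_{\ell,k}(R)$ and $E=Y-\mathcal S_{i,k}(R)$. Multiplying the two equations by $T_\ell$ and $T_i$, respectively, and subtracting gives

$$E+T_iEB_k^*=(T_\ell-T_i)A_\ell Y=:F.$$

Hence $E=(I-Q_i)F+A_i\mathcal S_{i,k}(F)$. By (6) and (2), $\|E\|_p\lesssim\|F\|_p\lesssim4^{-i}\|R\|_p$. The second level is changed in the same way. ∎

By (7) and (3), one mesh refinement changes $X$ by $O(h^2\|f\|\|g\|)$ in $\|\cdot\|_p$ and by $O(h\|f\|\|g\|)$ in $\|\cdot\|_E$. This is what we mean by *discretization accuracy*.

**Theorem 3 (Error bound).** *For any run of Algorithm 1 and $2\le p<\infty$, set*

$$\mathcal E_j(p)=4^{-\ell_{j+1}}\|R_j\|_p+\sum_{\text{steps on level }\ell_j}\gamma\Big(\|T_{\ell_j}r^A\|\|y\|+\|z\|\|T'_{\ell_j}r^B\|\Big). \tag{8}$$

*Then*

$$\|X-\tilde X\|_p\lesssim\sum_j\mathcal E_j(p),\qquad\|X-\tilde X\|_E\lesssim\sum_j2^{\ell_j}\mathcal E_j(2).$$

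*Proof.* Put $R_{-1}=fg^*$. Let $\tilde X_j$ be the sum of the updates on level $\ell_j$, and $\eta_j$ the sum of their gap terms. By (5),

$$\mathcal S_{\ell_j}(R_{j-1})=\tilde X_j+\mathcal S_{\ell_j}(\eta_j)+\mathcal S_{\ell_j}(R_j).$$

Telescoping gives

$$X-\tilde X=\sum_j\Big[\mathcal S_{\ell_j}(\eta_j)+(\mathcal S_{\ell_j}-\mathcal S_{\ell_{j+1}})(R_j)\Big].$$

Since $\mathcal S_\ell(r^Ay^*)=A_\ell\mathcal S_\ell(T_\ell r^Ay^*)$, (6) bounds the norm of this term by $C\|T_\ell r^A\|\|y\|$. The terms with $r^B$ are analogous. With (7), the $j$th bracket has norm $O(\mathcal E_j(p))$. It belongs to level $\ell_j$, so (3) gives the energy estimate. ∎

**Discussion and consequences.** The sum in (8) corresponds to the coupled criterion of [16], with the inner residuals measured in a dual norm. The first term says that the mesh width may double whenever the outer residual has dropped by somewhat more than a factor of four. In return, each step becomes cheaper by the factor $2^d$. We must therefore show that the residual can be reduced quickly enough, independently of $L$.

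## 3 Tolerances and levels that give linear complexity

### 3.1 The inner solver

**Lemma 4.** *Let $w\in V_\ell$, $1\le s\le4^\ell$ and $0<\theta\le1/2$. In $O(2^{d\ell}\log(1/\theta))$ operations one can compute $z\in V_\ell$ with*

$$\|T_\ell(w-(A_\ell+s)z)\|\le\theta4^{-\ell}\|w\|. \tag{9}$$

*Proof.* Write $\hat A_i=A_i+s$. We first show that a W-cycle on level $i$ halves the residual, uniformly in $s$. This part is classical multigrid theory [2, 13, 18].

With the basis $(\varphi_k)$ from (A4), let $J_iv=\sum_k(v,\varphi_k)\varphi_k$. This operator is symmetric with spectrum in $[c,C]$. The smoother adds $\alpha J_i$ times the residual to the iterate, so it multiplies the residual by $G=I-\alpha\hat A_iJ_i$.

By (A1) and (A2), $\|\hat A_iv\|^2\lesssim(4^i+s)(\hat A_iv,v)$. Hence, for $\alpha=c/(4^i+s)$ with small $c$, the operator $2G-I$ is a contraction in the norm $(J_i\cdot,\cdot)^{1/2}$. Expanding $G^\nu(I-G)$ binomially in powers of $2G-I$ bounds it by $2^{-\nu}\binom{\nu}{\lfloor\nu/2\rfloor}$ in that norm (Reusken's lemma). Thus

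$$\|G^\nu\|\lesssim1,\qquad\|G^\nu\hat A_i\|\lesssim(4^i+s)\nu^{-1/2}.$$

On $V_i$ we also have

$$Z_i:=\hat A_i^{-1}-\hat A_{i-1}^{-1}Q_{i-1}=(I+sT_i)^{-1}(T_i-T_{i-1})(I+sT_{i-1})^{-1}.$$

The outer factors are contractions, so $\|Z_i\|\lesssim\min(4^{-i},s^{-1})$.

A cycle consists of two cycles on level $i-1$ followed by $\nu$ smoothing steps. Level $0$ is solved exactly. If $x$ is the initial residual and $x_c$ the remaining coarse residual, the new residual is $G^\nu\hat A_iZ_i(x-x_c)+G^\nu x_c$. The contraction numbers therefore satisfy $\delta_i\le C\nu^{-1/2}+C\delta_{i-1}^2$ and $\delta_0=0$. For a large fixed $\nu$ they are all at most $1/2$. A cycle costs $O(2^{di})$ because $2^d>2$.

To obtain (9), descend through the levels. Put $x_{\ell+1}=w$. For $i=\ell,\dots,0$ compute $z_i\in V_i$ such that

$$x_i=Q_ix_{i+1}-\hat A_iz_i\qquad\text{satisfies}\qquad\|x_i\|\le\theta'8^{i-\ell}\|w\|.$$

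This takes $O(\log(1/\theta'))$ cycles on level $\ell$ and three on each lower level. Let $z=\sum z_i$. Summing the identities $T_ix_i=T_ix_{i+1}-z_i-sT_iz_i$ gives

$$T_\ell(w-\hat A_\ell z)=\sum_{i\le\ell}(T_i-T_{i-1})x_i+\sum_{i<\ell}(T_i-T_\ell)sz_i.$$

Since $s\|z_i\|\le\|x_{i+1}\|+\|x_i\|$, (2) bounds the right-hand side by $C\theta'4^{-\ell}\|w\|$. Take $\theta'=\theta/C$. ∎

A step has *tolerance* $\theta$ if both of its solves satisfy (9). Its error $e=(A_\ell+s)^{-1}r^A=H_sT_\ell r^A$ then obeys, by Lemma 1(a) and $s\le4^\ell$,

$$\|se\|\le\theta\|w\|,\qquad\|\Delta_ise\|\lesssim\theta2^{i-\ell}\|w\|. \tag{10}$$

**Corollary 5.** *Apply at most $N$ successive steps of tolerance $\theta\le1/(4N)$ to a pair $(w,t)$, setting emitted pairs aside. Each resulting vector differs from its counterpart with exact solves by $O(N\theta\|w\|)$ or $O(N\theta\|t\|)$, respectively. These steps contribute $O(N\theta4^{-\ell}\|w\|\|t\|)$ to the sum in (8).*

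*Proof.* By (10), each step is a contraction plus a perturbation of relative size at most $2\theta$. The running vectors thus have norm at most $2\|w\|$ and $2\|t\|$, and the perturbations add up. Moreover $\gamma\|z\|\lesssim\|w\|$ and $\gamma\|y\|\lesssim\|t\|$ in every step. Now use (9). ∎

### 3.2 Right-hand sides with decay across the levels

Fix $0<\sigma<1$ and put $\omega(i)=2^{-\sigma\min(i,L-i)}$.

**Theorem 6.** *Assume (A1)–(A4), and suppose $\|\Delta_if\|\le F_f\,\omega(i)$ and $\|\Delta'_ig\|\le F_g\,\omega(i)$ for $0\le i\le L$. For $0<\varepsilon\le1$, Algorithm 1 with full steps only attains*

$$\|X-\tilde X\|_2\le\varepsilon h^2F_fF_g,\qquad\|X-\tilde X\|_E\le\varepsilon hF_fF_g$$

*in $O((n+m)\log^3(2/\varepsilon))$ operations.*

*Proof.* Normalize $F_f=F_g=1$ and take $\ell_j=L-j$. On level $\ell=L-j$ use an integer $u=u_j\ge j+1$, fixed below. Apply all shifts that occur in the lists $D(i,u)$ with $i\le\ell$ and $\min(i,L-i)\le u/\sigma$, each $c_0u$ times. These are $N=O(u^2)$ steps. Use the tolerance $\theta=2^{-u}/(4N)$.

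We claim that, for a constant $\Lambda\ge1$, the vector entering level $L-j$ satisfies $\|\Delta_iw\|\le\Lambda^j\omega(i)$, and likewise for $t$. Assume this for $j$, so that $\|w\|\lesssim\Lambda^j$. The outgoing vector is

$$\Phi w+\sum_{\nu=1}^N\Phi_\nu(2s_\nu e_\nu)$$

with filters $\Phi,\Phi_\nu$. Since $\omega(k)\le2^{\sigma|i-k|}\omega(i)$, Lemma 1(b) gives $\|\Delta_i\Phi w\|\lesssim\Lambda^j\omega(i)$. By (10), $\|\Delta_ks_\nu e_\nu\|\lesssim\theta\Lambda^j2^j\omega(k)$. The same estimate then bounds the $i$th component of the sum by $CN\theta2^j\Lambda^j\omega(i)\lesssim\Lambda^j\omega(i)$. The constants do not depend on $\Lambda$, which proves the claim.

Lemma 1(c) and the decay of $\omega$ give

$$\|\Phi w\|\le\sum_i\|\Phi\Delta_i\|\|\Delta_iw\|\lesssim\Lambda^j2^{-u}.$$

With Corollary 5 we obtain $\mathcal E_j(2)\lesssim h^24^j\Lambda^{2j}2^{-u}$. Choose $u_j=O(j+\log(2/\varepsilon))$ so that $2^{-u_j}\le c\varepsilon(8\Lambda^2)^{-j}$. Theorem 3 gives both error bounds. By Lemma 4, the cost is $O\big(\sum_ju_j^32^{d(L-j)}\big)$. ∎

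For finite elements, the hypothesis holds when $f$ is the projection of an $H^\sigma$ function, $\sigma<1/2$, with $F_f$ a multiple of its $H^\sigma$ norm. It also holds with $F_f\asymp h^{-\alpha}$ when $|(f,v)|\lesssim2^{\alpha i}\|v\|$ on each $V_i$ and $\alpha\ge\sigma$. This covers surface loads ($\alpha=1/2$) and point loads ($\alpha=d/2$).

### 3.3 Arbitrary right-hand sides

If the data are spread evenly over all levels, full steps are too slow. Suppose $A_L=B_L$ is symmetric and $f=g$ has equal weight on order $L$ eigenvalues $\lambda_i\asymp4^i$. Since $\sum_i4s\lambda_i/(\lambda_i+s)^2=O(1)$, each exact full step removes only $O(1/L)$ of the initial residual norm. Half steps avoid this by splitting the residual into nearly orthogonal pieces.

The *profile* of a pair $\pi=(w,t)$ on level $\ell$ is the sequence

$$\rho_\pi(i)=\|\Delta_iw\|+\|\Delta'_it\|,\qquad0\le i\le\ell.$$

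For a family put $\|\mathcal P\|=\big\|\sum_{\pi\in\mathcal P}\rho_\pi\big\|_{\ell^2}$. This number bounds the norm of every vector in $\mathcal P$, and restriction does not increase it.

**Lemma 7 (Splitting).** *There is a constant $\Lambda\ge1$ with the following property. Let $K\ge2$, and let $\mathcal P$ consist of at most $K$ pairs on level $\ell$. Then $O(K\log^2K)$ steps, chosen and performed in $O(2^{d\ell}K\log^3K)$ operations, produce a family $\mathcal P'$ of at most $2K$ pairs with*

$$\|\mathcal P'\|\le\Lambda\|\mathcal P\|,\qquad\|R(\mathcal P')\|_\infty\lesssim\|\mathcal P\|^2/K.$$

*These steps contribute $O(4^{-\ell}\|\mathcal P\|^2/K)$ to the sum in (8).*

*Proof.* Assume $\|\mathcal P\|>0$. Let $\mathcal G$ denote convolution with $(2^{-|i|/3})_{i\in\mathbb Z}$, which is bounded on $\ell^2$.

*Step 1: estimating the profiles.* Given $w$, put $v_{-1}=0$. Starting from $v_{i-1}$, a fixed number of iterations $v\leftarrow v+cJ_i(Q_iw-v)$ yields $v_i\in V_i$ with

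$$\|v_i-Q_iw\|\le\tfrac12\epsilon_i,\qquad\epsilon_i:=\|v_{i-1}-Q_iw\|.$$

By orthogonality, $\|\Delta_iw\|\le\epsilon_i\le\|\Delta_iw\|+\epsilon_{i-1}/2$, where $\epsilon_{-1}=0$. Also $\epsilon_i\le2\|v_i-v_{i-1}\|\le3\epsilon_i$. Adding the corresponding quantities for $t$, we obtain in $O(2^{d\ell})$ operations a sequence $b_\pi$ with

$$\rho_\pi\le b_\pi\lesssim\mathcal G\rho_\pi.$$

Put $b=\sum_\pi b_\pi$ and $\tau=\|b\|_{\ell^2}^2/K$. Then $\|b\|_{\ell^2}\lesssim\|\mathcal P\|$.

*Step 2: choosing the steps.* The numbers $b(i)b_\pi(i)$ sum to $K\tau$. Call $(\pi,i)$ *heavy* if $b(i)b_\pi(i)>\tau$. Fewer than $K$ of these are heavy. Put $\kappa_\pi(i)=1/K$ in the heavy case and $\kappa_\pi(i)=1$ otherwise. Then

$$\mu_\pi(i):=\kappa_\pi(i)b(i)b_\pi(i)\le\tau\qquad\text{for all }\pi,i.$$

For each $\pi$, partition $\{0,\dots,\ell\}$ from left to right into intervals. Close an interval when its $\mu_\pi$-mass reaches $\tau$ or when $\ell$ is reached. Every interval has mass at most $2\tau$, and all but the last have mass at least $\tau$. Altogether there are at most $2K$ intervals.

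Process each pair $\pi$ as follows.

1. For every heavy $(\pi,i)$, perform full steps with the shifts $D(i,\lceil3\log_2K\rceil)$.
2. For every interval $I$ except the last, from left to right, perform a half step with shift $4^{\max I}$. Assign the emitted pair to $I$.
3. Assign the remaining pair to the last interval.

The assigned pairs form $\mathcal P'$. The total number of steps is at most $N=O(K\log^2K)$.

*Step 3: exact solves.* The pair assigned to $(\pi,I)$ has first component $w_{\pi,I}=\Phi w$ for a filter $\Phi$. This filter contains all factors from item 1. It contains $P_{4^{\max I}}$ unless $I$ is last, and $H_{4^{\min I-1}}$ unless $I$ is first. Lemma 1 therefore bounds $\|\Delta_k\Phi\Delta_i\|$ by a constant times each of

$$2^{-|i-k|},\qquad2^{-\operatorname{dist}(i,I)},\qquad\kappa_\pi(i)^3.$$

The same holds for the second component. Taking the geometric mean of the three bounds, the new profile satisfies

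$$\rho_{\pi,I}\lesssim\mathcal G(\psi_{\pi,I}b_\pi),\qquad\psi_{\pi,I}(i)=2^{-\operatorname{dist}(i,I)/3}\kappa_\pi(i). \tag{11}$$

The intervals belonging to $\pi$ are disjoint, each has mass at most $2\tau$, and $\mu_\pi\le\tau$. Hence

$$\sum_I\psi_{\pi,I}(i)\lesssim1,\qquad\sum_i\psi_{\pi,I}(i)b_\pi(i)b(i)=\sum_i2^{-\operatorname{dist}(i,I)/3}\mu_\pi(i)\lesssim\tau. \tag{12}$$

Summing (11) gives $\|\mathcal P'\|\lesssim\|b\|_{\ell^2}\lesssim\|\mathcal P\|$. For real coefficients $x_{\pi,I}$, (11), the Cauchy–Schwarz inequality and (12) give

$$\begin{aligned}\Big\|\sum_{\pi,I}x_{\pi,I}w_{\pi,I}\Big\|^2&\lesssim\sum_i\Big(\sum_{\pi,I}|x_{\pi,I}|\psi_{\pi,I}(i)b_\pi(i)\Big)^2\\&\lesssim\sum_ib(i)\sum_{\pi,I}x_{\pi,I}^2\psi_{\pi,I}(i)b_\pi(i)\ \lesssim\ \tau\sum_{\pi,I}x_{\pi,I}^2.\end{aligned}$$

Thus the operator with columns $w_{\pi,I}$ has norm $O(\sqrt\tau)$, and so does the one with columns $t_{\pi,I}$. Therefore $\|R(\mathcal P')\|_\infty\lesssim\tau\lesssim\|\mathcal P\|^2/K$.

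*Step 4: inexact solves.* Use the tolerance $\theta=1/(4NK^2)$. By Corollary 5, each vector of $\mathcal P'$ changes by $O(\|\mathcal P\|/K^2)$. There are at most $2K$ pairs, so both estimates persist. The corollary also bounds the contribution to (8), and Lemma 4 gives the cost. ∎

Thus $O(K\log^2K)$ steps reduce a rank-one residual by a factor of order $K$ in the spectral norm, however fine the mesh.

**Theorem 8 (Linear complexity).** *Assume (A1)–(A4). Let $2\le p\le\infty$ satisfy $d(1-1/p)>2$, and let $0<\varepsilon\le1$. For all $f\in V_L$ and $g\in V'_L$, Algorithm 1 can be run so that*

$$\|X-\tilde X\|_p\le\varepsilon h^2\|f\|\|g\|,\qquad\|X-\tilde X\|_E\le\varepsilon h\|f\|\|g\|,$$

*using $O\big(\varepsilon^{-2}\log^3(2/\varepsilon)\,(n+m)\big)$ operations and storage. For fixed $\varepsilon$, the rank of $\tilde X$ is bounded by a polynomial in $L$. For $d=3$ the theorem covers every $p>3$, including the spectral norm.*

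*Proof.* If $p=\infty$, replace it by a finite exponent that satisfies the hypothesis. Put $\beta=1-1/p\ge1/2$ and choose $\varkappa$ with

$$4^{1/\beta}<\varkappa<2^d.$$

For $d=3$ and $p=4$ one may take $\varkappa=7$. As $\varkappa>4$, there is an integer $q\ge1$ with

$$\Lambda^2(4\varkappa^{-\beta})^q\le\tfrac12,\qquad\Lambda^2(2\varkappa^{-1/2})^q\le\tfrac12. \tag{13}$$

Normalize $\|f\|=\|g\|=1$. Set $\ell_j=L-qj$ and $K_j=K_0\varkappa^{qj}$, where $K_0\ge2$. On each level $\ell_j\ge0$ apply Lemma 7 with $K=K_j$. This is allowed because $2K_{j-1}\le K_j$.

The family entering level $\ell_j$ has $\|\mathcal P\|\le2\Lambda^j$. So $R_j$ has rank at most $2K_j$ and spectral norm $O(\Lambda^{2j}/K_j)$. With (13) this gives

$$\mathcal E_j(p)\lesssim4^{-\ell_j}\Lambda^{2j}K_j^{-\beta}\le h^2K_0^{-\beta}2^{-j},$$

$$2^{\ell_j}\mathcal E_j(2)\lesssim2^{-\ell_j}\Lambda^{2j}K_j^{-1/2}\le hK_0^{-1/2}2^{-j}.$$

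For $K_0=C\varepsilon^{-2}$, Theorem 3 gives both error bounds. Since $\varkappa<2^d$, the cost is at most a constant times

$$\sum_j2^{d\ell_j}K_j\log^3K_j\lesssim2^{dL}K_0\sum_j(\varkappa2^{-d})^{qj}(j+\log K_0)^3\lesssim2^{dL}K_0\log^3K_0.$$

To bound the rank, stop branching at the first $j$ with $(\varkappa2^{-d})^{qj}L^3\le1$, if that level exists. Then $j=O(\log L)$, so $K_j\Lambda^{2j}\le CK_0L^C$. Make this the last level, with $\ell_{j+1}=-1$. Give each pair $N=O(Lu)$ full steps, using each of the shifts $1,4,\dots,4^{\ell_j}$ exactly $c_0u$ times, with tolerance $2^{-u}/(4N)$.

By Lemma 1(c) and Corollary 5, both $\mathcal E_j(p)$ and $\mathcal E_j(2)$ are $O(K_j\Lambda^{2j}L^22^{-u})$. This is at most $c\varepsilon h^2$ for some $u=O(L+\log K_0)$. The last level costs $O(K_jLu^22^{d\ell_j})=O(2^{dL}K_0\log^2K_0)$. Only $O(\log L)$ levels are visited, so the total number of steps is polynomial in $L$ for fixed $\varepsilon$. ∎

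### 3.4 Implementation aspects

**Data layout.** The vectors $w,t$ and all inner residuals are kept as load vectors, and $z,y$ as coefficient vectors. Restriction is then multiplication by a transposed prolongation matrix, and $J_i$ reinterprets a load vector as a coefficient vector. No mass matrix is inverted exactly.

**Using the output.** To apply $\tilde X$ to a vector, restrict the vector through the levels, apply the stored factors on each level, and accumulate by prolongation. The cost is proportional to $n+m$ plus the storage.

**Several columns.** For $r>1$, treat the column pairs separately. The cost is multiplied by $r$, and $\|f\|\|g\|$ in Theorem 8 becomes $\sum_k\|f_k\|\|g_k\|$.

**Lyapunov equations.** If the two sides coincide and $f=g$, then $z=y$ in every step. Hence $\tilde X$ is positive semidefinite.

## 4 Lower bounds for a model problem

Let both sides be the Dirichlet Laplacian on $(0,1)^d$, $d\ge2$, with multilinear elements on uniform meshes of width $h_\ell=2^{-\ell-1}$. Assumptions (A1)–(A4) hold, and $n=m\asymp2^{dL}$.

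A *multilevel representation* is a sum $\tilde X=\sum_k\gamma_kz_ky_k^*$ with $z_k\in V_{l_k}$. Its *size* is $\sum_k\dim V_{l_k}$, so we do not even count the $y_k$. Algorithm 1 produces such representations.

**Theorem 9.** *For the model problem and all sufficiently large $L$, the following hold.*

*(a) There is a unit vector $f=g$ such that $\|X-\tilde X\|_\infty\le h$ implies $\operatorname{rank}\tilde X\gtrsim L^2$.*

*(b) Let $2\le p\le\infty$, $\beta=1-1/p$ and $C_0>0$. There is a unit vector $f=g$ such that every multilevel representation with $\|X-\tilde X\|_p\le C_0h^2$ has size at least*

$$c\,n\log L\quad\text{if }d\beta=2,\qquad\qquad c\,nL^{1-d\beta/2}\quad\text{if }d\beta<2.$$

*Here $c$ and the threshold for $L$ may depend on $C_0$.*

*Proof.* For $1\le k\le h^{-1/2}$, the normalized nodal interpolants $\xi_k$ of $\prod_{j=1}^d\sin(\pi kx_j)$ are orthonormal eigenvectors of $A_L$. Their eigenvalues are

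$$\frac{6d}{h_L^2}\,\frac{1-\cos\pi kh_L}{2+\cos\pi kh_L}=d\pi^2k^2(1+O(h)).$$

Choose $k_1<\dots<k_N$, with eigenvalues $\lambda_1,\dots,\lambda_N$, and let $f=g=N^{-1/2}\sum_i\xi_{k_i}$. In these eigenvectors, $X$ has the matrix $\Gamma/N$, where $\Gamma_{ij}=1/(\lambda_i+\lambda_j)$.

(a) Let $\delta=4\pi^2/\log(1/h)$. For large $L$ there are $N\asymp L^2$ integers $k_i\in[h^{-1/8},h^{-1/4}]$ with $\lambda_{i+1}/\lambda_i\ge e^\delta$. Cauchy's inversion formula gives

$$(\Gamma^{-1})_{ii}=2\lambda_i\prod_{j\ne i}\Big(\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\Big)^2\le2\lambda_i\exp\Big(\frac4\delta\int_0^\infty\log\coth\frac x2\,dx\Big)=2\lambda_ie^{\pi^2/\delta}\lesssim h^{-3/4}.$$

Since $\Gamma$ is positive definite, the $N$th singular value of $X$ is at least $1/(N\operatorname{tr}\Gamma^{-1})\gtrsim h^{3/4}/N^2$. This exceeds $h$ for large $L$.

(b) Take $k_i=2^i$ and $N=\lfloor L/2\rfloor$. We first show that, for $L/2\le\ell\le L-2$ and $v=\sum_i\alpha_i\xi_{k_i}$,

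$$\|(I-Q_\ell)v\|^2\gtrsim16^{-\ell}\sum_i\lambda_i^2\alpha_i^2. \tag{14}$$

Let $\mathcal N$ be the set of fine nodes whose first coordinate lies in the middle half of a cell of level $\ell$. Let $\partial^2$ be the undivided central second difference in $x_1$ with step $h_\ell/4$. On $\mathcal N$ it annihilates $V_\ell$. By equivalence of the nodal and $L^2$ norms,

$$h^d\sum_{x\in\mathcal N}|\partial^2v(x)|^2\lesssim\|(I-Q_\ell)v\|^2.$$

On the other hand, $\partial^2$ multiplies the nodal values of $\xi_{k_i}$ by $-4\sin^2(\pi k_ih_\ell/8)$, whose modulus is of order $4^{-\ell}\lambda_i$. Summation over $x_2$ removes the cross terms. For each fixed offset within the cells, the sum of $\sin^2(\pi k_ix_1)$ over all cells equals $1/(2h_\ell)$. At least half of the offsets occur in $\mathcal N$. This proves (14).

Since $\lambda_i\asymp4^i$, the matrix $[\lambda_i/(\lambda_i+\lambda_j)]$ differs from the lower triangular matrix of ones by entries $O(4^{-|i-j|})$, hence by $O(1)$ in norm. The triangular matrix has singular values

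$$\Big(2\sin\frac{(2j-1)\pi}{4N+2}\Big)^{-1}\ge\frac N{\pi j}.$$

With (14), the $j$th singular value of $(I-Q_\ell)X$ is therefore at least $c4^{-\ell}/j$ for $j\le cN$.

Let $\nu_\ell$ be the number of indices $k$ with $l_k>\ell$. Then $(I-Q_\ell)\tilde X$ has rank at most $\nu_\ell$. If $2\nu_\ell+1\le cN$, Weyl's inequality shows that $(I-Q_\ell)(X-\tilde X)$ has $\nu_\ell+1$ singular values of size at least $c4^{-\ell}/(\nu_\ell+1)$. Hence $C_0h^2\gtrsim4^{-\ell}(\nu_\ell+1)^{-\beta}$. In either case,

$$\nu_{L-j}+1\gtrsim\min(L,4^{j/\beta})\qquad(2\le j\le L/2).$$

The size is at least $\sum_\ell\nu_\ell(\dim V_{\ell+1}-\dim V_\ell)$, and thus at least

$$c\,n\sum_{2\le j\le(\beta/2)\log_2L}2^{(2/\beta-d)j}-Cn.$$

Evaluating the sum gives both bounds. ∎

**Discussion.** Part (a) shows that conventional factors can need order $n\log^2n$ entries, even at the much weaker accuracy $h$. By (4), its right-hand side satisfies $\|\Delta_if\|\lesssim\min(1,4^{-i}h^{-1/2})\le h^{-1/4}2^{-i}$. Theorem 6 thus approximates the same solution to accuracy $O(h^{3/2})$ in $O(n)$ operations.

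Part (b) shows that the condition in Theorem 8 is sharp for multilevel representations. In two dimensions, some data require size of order at least $n\log\log n$ in the spectral norm. In three dimensions, some data require order at least $n(\log n)^{1/4}$ in the Frobenius norm. These bounds concern this format, not every conceivable data structure.

## 5 Conclusions and future research perspectives

Under the standard multigrid assumptions, relaxation in the low-rank ADI iteration can lower the order of the complexity once it is allowed to coarsen the mesh. In three dimensions, a Sylvester equation with any right-hand side of fixed rank can be solved to discretization accuracy, in the spectral and energy norms, at the asymptotic cost of one elliptic problem per side. In two dimensions this holds under a decay condition on the data, which our format cannot dispense with.

We have made no numerical experiments, and the constants in Theorem 8 are large. The simpler method of Theorem 6, with level changes controlled by (8), is the natural candidate for an implementation. Our constants are also not uniform in the convection-dominated limit. Extensions to that regime, to adaptively generated meshes and to algebraic Riccati equations remain open.
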